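# A Short Proof of the High-Noise Limits of the Ziv-Zakai Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dytso, Cardone and Zieder found the high-noise limits of the Ziv-Zakai bound, with and without valley filling. Their result concerns a scalar parameter with a density, and observation models whose binary error probabilities increase with the noise level to that of a blind guess. This letter gives a shorter proof under the same assumptions. The limit is a supremum, so it commutes with valley filling, and monotone convergence does the rest. A separate corollary removes the monotonicity assumption.**

## I. Introduction

Let a real random variable $X$ be estimated from an observation $\mathbf Y$. The best performance under quadratic loss is the minimum mean squared error (MMSE),

$$\mathrm{mmse}(X|\mathbf Y)=\mathbb E\big[(X-\mathbb E[X|\mathbf Y])^2\big].$$

Closed forms are rare, which has led to many lower bounds; see [1] for an overview. The Ziv-Zakai bound, introduced in [2] and refined in [3], [4], [5], is built from binary tests between values of $X$. Its statement involves two objects.

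**Definition 1.** *The* valley filling *of $G:(0,\infty)\to[0,\infty)$ is*

$$\mathcal VG(h)=\sup_{\varepsilon\ge0}G(h+\varepsilon),\qquad h>0.$$

**Definition 2.** *$P_e[x_0,x_1,p_0,p_1]$ is the smallest error probability of a test between $\mathbf Y\sim P_{\mathbf Y|X}(\cdot|x_0)$ and $\mathbf Y\sim P_{\mathbf Y|X}(\cdot|x_1)$, when these hypotheses have prior probabilities $p_0$ and $p_1=1-p_0$.*

Suppose that $X$ has probability density function (pdf) $f$. For $x\in\mathbb R$ and $h>0$, let

$$g(x,h)=\big(f(x)+f(x+h)\big)\,P_e[x,x+h,p_0,p_1],\qquad p_0=\frac{f(x)}{f(x)+f(x+h)},\tag{1}$$

with $g(x,h)=0$ if the denominator vanishes, and let $G(h)=\int_{\mathbb R}g(x,h)\,\mathrm dx$. The two versions of the bound are

$$\mathsf{LB}=\frac12\int_0^\infty G(h)\,h\,\mathrm dh,\qquad \overline{\mathsf{LB}}=\frac12\int_0^\infty \mathcal VG(h)\,h\,\mathrm dh.\tag{2}$$

**Theorem 1** (Ziv-Zakai bound [5]). *If $X$ has a pdf and a finite variance, then $\mathrm{mmse}(X|\mathbf Y)\ge\overline{\mathsf{LB}}\ge\mathsf{LB}$.*

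Theorem 1 motivates the study of (2), but none of our proofs uses it.

**Notation.** We write $a_\eta\uparrow a$ if $a_\eta$ is non-decreasing in $\eta$ and tends to $a$ as $\eta\to\infty$. In that case $a=\sup_\eta a_\eta$. Integrals of non-negative functions may equal $+\infty$. The integrands defining $G$ and $\mathsf{LB}$ are taken to be measurable, as those definitions require. The function $\mathcal VG$ is monotone and hence measurable.

### A. Noise Models

We use the assumptions of Dytso, Cardone and Zieder [6].

**A1:** The channel $P_{\mathbf Y|X}$ is indexed by a noise level $\eta\ge0$.

We accordingly write $P_e[\eta;\cdot]$, $g_\eta$, $G_\eta$, $\mathsf{LB}(\eta)$ and $\overline{\mathsf{LB}}(\eta)$. The pdf $f$ does not depend on $\eta$.

**A2:** For all $x_0\ne x_1$ and all priors $(p_0,p_1)$,

$$P_e[\eta;x_0,x_1,p_0,p_1]\uparrow\min\{p_0,p_1\}.$$

The monotonicity in **A2** is called **A2a** in [6], and the value of the limit is called **A2b**. Additive Gaussian noise of power $\eta$ is the standard example.

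### B. Goals and Contributions

The bound was examined at low signal-to-noise ratio in [5], where it was found to be tight for a class of priors. The limits of both quantities in (2), for any pdf and any model satisfying **A1** and **A2**, are the main theorem of [6]. Jeong, Dytso and Cardone [7], [8] extended that theorem to arbitrary priors, vector parameters and $M$-ary tests.

Our contribution is a short proof of the theorem of [6]. Section II-A states the theorem, together with a corollary that drops monotonicity. Section II-B gives two examples, and Section II-C relates the argument to earlier work.

## II. Main Results

### A. High-Noise Asymptotics

Denote the overlap of the prior with its shift by

$$A(h)=\int_{\mathbb R}\min\{f(x),f(x+h)\}\,\mathrm dx.$$

The following is [6, Theorem 2]. It is proved in Appendix A.

**Theorem 2.** *Let $X$ have pdf $f$, and assume* **A1** *and* **A2**. *Then, with values in $[0,\infty]$,*

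$$\lim_{\eta\to\infty}\mathsf{LB}(\eta)=\frac12\int_0^\infty A(h)\,h\,\mathrm dh=\frac14\int_{\mathbb R}\int_{\mathbb R}\min\{f(x),f(y)\}\,|y-x|\,\mathrm dx\,\mathrm dy,\tag{3}$$

$$\lim_{\eta\to\infty}\overline{\mathsf{LB}}(\eta)=\frac12\int_0^\infty \mathcal VA(h)\,h\,\mathrm dh=\frac14\int_{\mathbb R}(\mathcal VA)(|h|)\,|h|\,\mathrm dh.\tag{4}$$

No moment, smoothness or support condition is placed on $f$.

*Remark 1.* In [6], the last integrand in (4) is printed as $\mathcal V\{A(h)\}|h|$. The valley filling there must be evaluated at $|h|$. Otherwise, for every $h<0$, we would have $\sup_{\varepsilon\ge0}A(h+\varepsilon)\ge A(0)=1$, and the integral would diverge for every prior. The half-line form in (4) is the one derived in [6, (19)–(20)] and used in [6, Example 2].

Although our proof rests on monotonicity, the conclusion survives without it. The next statement is proved in Appendix B and is not needed for Theorem 2.

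**Corollary 1.** *Let $X$ have a pdf and assume* **A1**. *Then (3) and (4) hold provided that*

$$\lim_{\eta\to\infty}P_e\big[\eta;x_0,x_1,\tfrac12,\tfrac12\big]=\tfrac12\quad\text{for all }x_0\ne x_1.\tag{5}$$

### B. Examples

**Example 1.** Let $X$ be uniform on $(0,1)$, and assume **A1** and **A2**. For $h>0$, the overlap $A(h)=\max\{1-h,0\}$ is non-increasing, so $\mathcal VA=A$. Both limits equal $\frac12\int_0^1(1-h)h\,\mathrm dh=\frac1{12}$, the variance of $X$. This agrees with [6, Example 2] and illustrates the reading in Remark 1. $\square$

**Example 2.** Let $Y=X+\sqrt\eta\,Z$, where $X$ has a pdf and $Z$ is independent of $X$ with an arbitrary pdf $f_Z$. For $\eta>0$ and $\delta=(x_1-x_0)/\sqrt\eta$,

$$P_e\big[\eta;x_0,x_1,\tfrac12,\tfrac12\big]=\frac12-\frac14\int_{\mathbb R}|f_Z(z+\delta)-f_Z(z)|\,\mathrm dz.$$

Translation is continuous in $L^1$ [10, Theorem 9.5], so (5) holds and Corollary 1 applies.

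Assumption **A2** can fail for this model. If $Z$ is uniform on $(0,1)\cup(2,3)$ and $x_1-x_0=2$, the error probability above is $\frac14$ at $\eta=1$ and $0$ at $\eta=4$. $\square$

### C. Comparison with Earlier Proofs

The proof in [6] establishes an upper bound and a matching lower bound. The lower bound uses Fatou's lemma twice, together with a lower semicontinuity property of $\mathcal V$ derived from the max-min inequality. That property is needed because a limit inferior contains an infimum, which does not commute with the supremum in $\mathcal V$.

In [6], monotonicity in $\eta$ serves only for the upper bound. Using it throughout removes the infimum, so that every step is an equality. The two-sided estimate and the semicontinuity lemma disappear, and Fatou's lemma is replaced by the monotone convergence theorem from which it is usually deduced. These tools are classical, and we claim no novelty for them.

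The same argument covers the vector and $M$-ary bounds of [8]. For each coordinate, those bounds replace $G_\eta(t)$ by

$$K_\eta(t)=\frac1{M-1}\sup_{\mathcal U}\int P_e(\eta,\mathbf x;\mathcal U)\,\mu_{\mathcal U}(\mathrm d\mathbf x).$$

Here $\mathcal U$ ranges over a set of $M$-tuples of shifts determined by $t$ and the coordinate, and $P_e$ is the minimum error probability of an $M$-ary test with priors $p_j(\mathbf x;\mathcal U)$. The set, the priors and the measures $\mu_{\mathcal U}$ do not depend on $\eta$. It is assumed in [8] that $P_e\uparrow1-\max_jp_j$. Monotone convergence and an exchange of suprema then give

$$K_\eta(t)\uparrow K(t)=\frac1{M-1}\sup_{\mathcal U}\int\big(1-\max_jp_j\big)\,\mathrm d\mu_{\mathcal U}.$$

The three bounds of [8] are finite sums, over the coordinates, of

$$\frac12\int_0^\infty K_\eta(t)\,t\,\mathrm dt,\qquad \frac12\int_0^\infty\mathcal VK_\eta(t)\,t\,\mathrm dt,\qquad \frac12\sup_{t>0}t^2K_\eta(t),$$

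respectively. By the same two facts, their limits are obtained by substituting $K$ for $K_\eta$, which is [8, Theorem 3].

We did not have access to the appendices of [7], [8], which contain the proofs of their high-noise theorems. Our step-by-step comparison is therefore with [6] only, and we cannot exclude that those appendices use a similar exchange.

## Appendix A
## Proof of Theorem 2

We use the monotone convergence theorem [10, Theorem 1.26]: if measurable functions satisfy $0\le\varphi_\eta\uparrow\varphi$ pointwise, then $\int\varphi_\eta\uparrow\int\varphi$, whether or not the limit is finite. For real $\eta$, this follows from the case of integer $\eta$ by monotonicity.

Fix $h>0$. The priors in (1) do not depend on $\eta$, so **A2** gives, for every $x$,

$$g_\eta(x,h)\uparrow\big(f(x)+f(x+h)\big)\min\{p_0,p_1\}=\min\{f(x),f(x+h)\}.$$

If $f(x)+f(x+h)=0$, the first and last expressions are both zero. Monotone convergence in $x$ yields

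$$G_\eta(h)\uparrow A(h)\quad\text{for every }h>0.\tag{6}$$

Hence $\mathcal VG_\eta(h)$ is also non-decreasing in $\eta$, and

$$\mathcal VG_\eta(h)\uparrow\sup_{\eta}\,\sup_{\varepsilon\ge0}G_\eta(h+\varepsilon)\overset{(a)}{=}\sup_{\varepsilon\ge0}\,\sup_{\eta}G_\eta(h+\varepsilon)\overset{(b)}{=}\mathcal VA(h),\tag{7}$$

where (a) holds because two suprema can be taken in either order, and (b) is (6).

Multiply (6) and (7) by $h/2$ and integrate over $h>0$. Monotone convergence gives the first equalities in (3) and (4).

The second equalities are changes of variable. In (3), Tonelli's theorem and $y=x+h$ turn the middle expression into $\frac12\iint_{y>x}\min\{f(x),f(y)\}\,|y-x|\,\mathrm dx\,\mathrm dy$, whose integrand is symmetric in $x$ and $y$. In (4), the last integrand is even. $\blacksquare$

## Appendix B
## Proof of Corollary 1

A test with conditional error probabilities $\alpha$ and $\beta$ errs with probability $p_0\alpha+p_1\beta\ge\min\{p_0,p_1\}(\alpha+\beta)$. The better constant test errs with probability $\min\{p_0,p_1\}$. Therefore,

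$$2\min\{p_0,p_1\}\,P_e\big[\eta;x_0,x_1,\tfrac12,\tfrac12\big]\le P_e[\eta;x_0,x_1,p_0,p_1]\le\min\{p_0,p_1\}.$$

The left inequality is the usual equal-prior relaxation [5]; see also [9, (2.24)].

By (5), $g_\eta(x,h)$ converges to $\min\{f(x),f(x+h)\}$ and never exceeds it. Dominated convergence, with dominating function $f$, shows that $G_\eta(h)\to A(h)$ for every $h>0$. Moreover, $G_\eta\le A$.

We finish with a squeeze in the spirit of [6], using the standard reduction of Fatou's lemma to monotone convergence. Take any sequence $\eta_n\to\infty$ and put $H_n=\inf_{k\ge n}G_{\eta_k}$. These functions are measurable, and

$$H_n\uparrow A,\qquad H_n\le G_{\eta_n}\le A.$$

Appendix A, from (6) onward, applies with $H_n$ in place of $G_\eta$. Thus the two functionals in (2), evaluated at $H_n$, converge to their values at $A$. Both functionals preserve pointwise order, so the same is true at $G_{\eta_n}$. Since the sequence was arbitrary, (3) and (4) follow. $\blacksquare$

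## References

[1] H. L. Van Trees and K. L. Bell, Eds., *Bayesian Bounds for Parameter Estimation and Nonlinear Filtering/Tracking*. Wiley-IEEE Press, 2007.

[2] J. Ziv and M. Zakai, "Some lower bounds on signal parameter estimation," *IEEE Transactions on Information Theory*, vol. 15, no. 3, pp. 386–391, 1969.

[3] S. Bellini and G. Tartara, "Bounds on error in signal parameter estimation," *IEEE Transactions on Communications*, vol. 22, no. 3, pp. 340–342, 1974.

[4] D. Chazan, M. Zakai, and J. Ziv, "Improved lower bounds on signal parameter estimation," *IEEE Transactions on Information Theory*, vol. 21, no. 1, pp. 90–93, 1975.

[5] K. L. Bell, Y. Steinberg, Y. Ephraim, and H. L. Van Trees, "Extended Ziv-Zakai lower bound for vector parameter estimation," *IEEE Transactions on Information Theory*, vol. 43, no. 2, pp. 624–637, 1997.

[6] A. Dytso, M. Cardone, and I. Zieder, "High-noise asymptotics of the Ziv-Zakai bound," *IEEE Signal Processing Letters*, vol. 29, pp. 1933–1937, 2022.

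[7] M. Jeong, A. Dytso, and M. Cardone, "Functional properties of the Ziv-Zakai bound with arbitrary inputs," in *IEEE International Symposium on Information Theory (ISIT)*, 2023, arXiv:2305.02970.

[8] M. Jeong, A. Dytso, and M. Cardone, "A comprehensive study on Ziv-Zakai lower bounds on the MMSE," arXiv:2404.04366, 2024.

[9] M. Tsang, "Ziv-Zakai-type error bounds for general statistical models," arXiv:2306.08660, 2023.

[10] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.
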